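\documentclass[a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Z{\mathcal{Z}}
\def\T{\mathcal{T}}
\def\data{\pi_{\mathrm{data}}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Rad}{Rad}

\title{The optimal temperature dependence of size-independent\\
generalisation bounds for the InfoNCE loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whiteley (2026) bounded the generalisation error of InfoNCE, with $n$ training
tuples and temperature $\tau$, by a quantity of order $\tau^{-1}n^{-1/2}$ which
stabilises as the number $k$ of negative samples grows. The bound depends on the
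number of model parameters, and he asked whether size-independent complexity
estimates could be used instead. We determine how far this is possible. For
classes of embeddings whose cosine similarities have Rademacher complexity at
most $T/\sqrt{N}$ on every $N$ pairs of inputs, where $T\geq1$, the worst-case
generalisation error over all $k$ is
$\min\{\tau^{-1},\,T\tau^{-3/2}n^{-1/2}\}$, up to numerical constants. The lower
bound comes from an example in which the error grows like $\sqrt{\log k}$ until
$k$ is exponential in $1/\tau$, and does not go away as $k\to\infty$. A second
example shows that no algorithm which selects an embedding from the class can
avoid the exponent $3/2$. The upper bound follows from a contraction inequality
for log-sum-exp whose constant is the square root of the range of the logits,
with no logarithm of $n$ or $k$. It applies to norm-constrained neural networks
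of any width.
\end{abstract}

\section{Introduction}

The InfoNCE loss \citep{oord2018} compares the similarity of a positive pair of
inputs with the similarities of $k$ negative pairs, through a softmax at
temperature $\tau$. Since $k$ is large and $\tau$ is small in applications, one
would like a generalisation bound which is uniform in $k$, depends mildly on
$\tau$, and does not grow with the size of the embedding model.
\citet{whiteley2026} achieved the first two of these aims, and raised the third
as a question in his section 5. The purpose of the present work is to show that
all three can be met, and that meeting the third costs exactly a factor of
$\tau^{-1/2}$.

\subsection{Negative samples in generalisation bounds}

Existing bounds are of two kinds. Those of the first kind count parameters. For
embeddings which are Lipschitz in a parameter of dimension $d_\Theta$,
\citet[Prop.~5]{whiteley2026} obtains the order $\tau^{-1}\sqrt{d_\Theta/n}$,
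with a prefactor which stabilises as $k\to\infty$. The bounds of \citet{li2026}
also do not deteriorate with $k$, and involve the number of weights in a network.

Bounds of the second kind reduce the problem to the Rademacher complexity of the
embeddings or their similarities, for which size-independent estimates are
available \citep{golowich2018}. Suppose the similarities have complexity at most
$T/\sqrt N$ on any $N$ pairs. Improving on the polynomial dependence on $k$ in
\citep{saunshi2019}, the $\ell_\infty$-Lipschitz analysis of \citet{lei2023}
gives the first of the two orders
\begin{equation}\label{eq:known}
\frac{T\log(nk)\log n}{\tau\sqrt n},\qquad\qquad
\frac{T e^{1/\tau}}{\tau\sqrt n}.
\end{equation}
The second results from combining the power-mean estimate behind
\citep[Prop.~4]{whiteley2026}, at exponent $2$, with the contraction inequality
of \citet{maurer2016}. The first is unbounded in $k$ and the second is
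exponential in $1/\tau$. We show that the best bound which is uniform in $k$ has
order $T\tau^{-3/2}n^{-1/2}$.

\subsection{Related techniques}

Passing from Rademacher complexity to fat-shattering dimension, and back through
covering numbers, is an idea of \citet{srebro2010}, used by \citet{foster2019}
and \citet{lei2023} for $\ell_\infty$-Lipschitz losses. Covering the scores in the
supremum norm introduces logarithms. We avoid them by bounding the
fat-shattering dimension of the loss itself, using samples from the softmax
distribution. This step is in the spirit of Maurey's empirical method, and it
sums prediction errors to bound mutual information as in \citep{haussler1997}.
Our covering lemmas adapt the separating tree argument of \citet{mendelson2003}
and the iteration over scales of \citet{rudelson2006}. Our first example assigns
one orthogonal direction to each sign pattern, a device used by
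\citet{magen2023} to shatter points with convex Lipschitz functions of linear
predictors. Here the loss is prescribed, and the negative samples must have the
same distribution as the anchors.

\subsection{Outline and contributions}

\begin{itemize}[leftmargin=*]
\item Section \ref{sec:setup} sets out the sampling model and the measure of
complexity.
\item Section \ref{sec:lower} contains two lower bounds. Proposition
\ref{prop:lower} concerns generalisation error, for all $n$, $k$ and $\tau$.
Proposition \ref{prop:minimax} concerns the excess risk of arbitrary algorithms.
\item Section \ref{sec:upper} contains the upper bound. The key step is the
shattering estimate in proposition \ref{prop:fat}. It leads to the contraction
inequality in proposition \ref{prop:contraction}, which we apply to InfoNCE and
to neural networks.
\item Section \ref{sec:discussion} combines the bounds in theorem \ref{thm:main}
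and says what remains open. Proofs are collected in the appendix.
\end{itemize}

\subsection{Notation}

The letters $c,C$ denote positive numerical constants which may change between
occurrences. We write $[n]=\{1,\ldots,n\}$, $a\wedge b=\min\{a,b\}$, and
$\|y\|_{(n)}=n^{-1/2}\|y\|_2$ for $y\in\R^n$. The variables
$\sigma_1,\sigma_2,\ldots$ are independent uniform signs, and
$\Rad(U)=\E\sup_{u\in U}\sum_i\sigma_iu_i$ for $U\subset\R^n$. Relative entropy
is denoted $\KL(\cdot\|\cdot)$ and mutual information $I(\cdot\,;\cdot)$.

A class $F$ of real functions \emph{$\gamma$-shatters} a finite set $U$ if there
are thresholds $(t_x)_{x\in U}$ such that, for every $s\in\{\pm1\}^U$, some
$f\in F$ satisfies $s_x(f(x)-t_x)\geq\gamma$ for all $x\in U$. The largest size
of such a set is $\fat(F,\gamma)$. The \emph{oscillation} of $F$ is
$\sup_{f,f'\in F}\|f-f'\|_\infty$.

\section{InfoNCE risk and similarity complexity}\label{sec:setup}

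\subsection{Preliminaries}

We use the model of \citet{whiteley2026}. Let $\data$ be a probability measure
and $M$ a Markov kernel on an input space $\Z$.

\medskip\noindent\textbf{(A)} \emph{The tuples
$\mathbf Z_i=(Z_i^a,Z_i^+,Z_{i1}^-,\ldots,Z_{ik}^-)$, $i\in[n]$, are independent.
In each one, the anchor $Z_i^a$ and the $k$ negative samples are i.i.d.\ from
$\data$, and given these, $Z_i^+\sim M(Z_i^a,\cdot)$.}

\medskip
For a measurable embedding $\phi:\Z\to\mathbb S^{d-1}$, the loss is
\[
\ell(\phi,\mathbf z)=\log\Big(1+\sum_{j=1}^k
e^{\langle\phi(z^a),\phi(z_j^-)-\phi(z^+)\rangle/\tau}\Big)-\log k .
\]
It takes values in an interval of length at most $4/\tau$. The population and
empirical risks are $R(\phi)=\E\,\ell(\phi,\mathbf Z_1)$ and
$\widehat R_n(\phi)=n^{-1}\sum_i\ell(\phi,\mathbf Z_i)$. The
\emph{generalisation error} of a class $\Phi$ is
$\E\sup_{\phi\in\Phi}[R(\phi)-\widehat R_n(\phi)]$, where the supremum is assumed
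measurable. Throughout, (A) is in force, $\tau\in(0,1]$, and
\[
D\coloneqq\log(k+2)\wedge\frac1\tau .
\]

For a class $F$ of real functions on a set $X$, define
\[
\T(F)\coloneqq\sup_{N\geq1}\ \sup_{x_1,\ldots,x_N\in X}\
\frac1{\sqrt N}\,\E\sup_{f\in F}\sum_{t=1}^N\sigma_tf(x_t),
\]
where repeated points are allowed. Our only condition on the embeddings is the
following.

\medskip\noindent\textbf{(B$_T$)} \emph{The class $F$ of similarity functions
$(z,z')\mapsto\langle\phi(z),\phi(z')\rangle$, $\phi\in\Phi$, has $\T(F)\leq T$.}

\subsection{Discussion of the setup}

\begin{itemize}[leftmargin=*]
\item Assumption (B$_T$) does not involve $k$, $\tau$ or any parameterisation.
It is the form of estimate supplied by norm-based analyses of neural networks;
see section \ref{sec:application}.
\item The lower bounds hold under the whole of (A), with a single embedding
function applied to anchor, positive and negative samples. The upper bound on
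Rademacher complexity holds for arbitrary fixed tuples.
\end{itemize}

\section{Lower bounds}\label{sec:lower}

\subsection{Generalisation error}

\begin{prop}\label{prop:lower}
For any $n,k\geq1$, $\tau\in(0,1]$ and $T\geq1$, there are a finite set $\Z$, a
distribution $\data$, a kernel $M$ and a finite class $\Phi$ satisfying
$(\mathrm B_T)$, such that
\[
\E\sup_{\phi\in\Phi}\big[R(\phi)-\widehat R_n(\phi)\big]
\geq\frac c\tau\left(1\wedge T\sqrt{\frac Dn}\right).
\]
\end{prop}

The example contains rare inputs, which we call hubs, arranged in $2^m$ groups.
An embedding tilts a block of anchors towards one group. Since each hub belongs
to only one group, this choice adds just a constant to the complexity of the
similarities. The loss, however, responds to the most similar negative sample,
so the choice of group sets $m$ separate loss values. For this to work the hubs
must occur among the $k$ negative samples and must dominate the softmax when they
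do. These two requirements allow $m$ to be of order $\log k\wedge\tau^{-1}$.

Two consequences are worth noting. The dependence on $k$ in the first expression
of \eqref{eq:known} cannot be removed. Also, $d_\Theta$ cannot simply be replaced
by $T^2$ in the order $\tau^{-1}\sqrt{d_\Theta/n}$, even as $k\to\infty$.

\subsection{Excess risk of arbitrary algorithms}

One might hope to escape the factor $\sqrt D$ by using something other than the
empirical risk to select an embedding. In the worst case over $k$ this is
impossible.

\begin{prop}\label{prop:minimax}
Let $n\geq1$, $k\geq36$ and $\log(k+1)\leq1/(8\tau)$. There are a finite set
$\Z$, a kernel $M$ and a finite class $\Phi$ satisfying $(\mathrm B_1)$ with the
following property. For every, possibly randomised, rule which maps
$\mathbf Z_1,\ldots,\mathbf Z_n$ to some $\widehat\phi\in\Phi$, there is a
distribution $\data$ under which
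\[
\E R(\widehat\phi)-\min_{\phi\in\Phi}R(\phi)\geq
\frac c\tau\left(1\wedge\sqrt{\frac{\log k}{n}}\right).
\]
\end{prop}

For small $\tau$, $n\geq1/\tau$ and the largest permitted $k$, the right hand
side has order $\tau^{-3/2}n^{-1/2}$.

\section{A matching upper bound}\label{sec:upper}

\subsection{Shattering and contraction bounds for log-sum-exp}

Let $F$ be a non-empty class of real functions on $[n]\times\{0,\ldots,k\}$,
thought of as logits. Write $f_i=(f(i,0),\ldots,f(i,k))$ and define
\[
h_i(f)\coloneqq\log\sum_{j=0}^ke^{f(i,j)},\qquad
p_i(f)\coloneqq\big(e^{f(i,j)-h_i(f)}\big)_{j=0}^k,\qquad
\kappa\coloneqq\log(k+2).
\]
We regard $H\coloneqq\{h(f):f\in F\}\subset\R^n$ as a class of functions on $[n]$.

\begin{prop}\label{prop:fat}
For every $\gamma>0$,
\[
\fat(H,\gamma)\leq C\,\frac{\T(F)^2}{\gamma^2}\,\big(1+(\gamma\wedge\kappa)\big).
\]
\end{prop}

Thus for $\gamma\geq1$ the dimension is at most $C\T(F)^2/\gamma$, whatever the
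value of $k$. The reason is that about $N=\T(F)^2/\gamma^2$ draws from the softmax
distributions, each with one extra bit, determine $h(f)$ to accuracy $\gamma$.
Successive draws become more predictable, so together they carry only
$O(N+\T(F)\sqrt N)$ nats of information.

Chaining over scales $\gamma\geq1$ therefore costs $\sqrt\gamma$ per scale, and
the largest scale dominates. Chaining in the same way below scale $1$ would
produce a logarithm of $n$. There we approximate $h$ by tangent planes instead,
whose error is quadratic in the scale. The outcome is as follows.

\begin{prop}\label{prop:contraction}
If $F$ has oscillation at most $A$, where $A\geq1$, then
\[
\Rad(H)\leq C\,\T(F)\sqrt{n(A\wedge\kappa)}\,\log\frac{eA}{A\wedge\kappa}.
\]
In particular, $\Rad(H)\leq C\,\T(F)\sqrt{nA}$ for every $k$.
\end{prop}

\subsection{Application to InfoNCE and neural networks}\label{sec:application}

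\begin{prop}\label{prop:upper}
If $(\mathrm B_T)$ holds, then for any $n,k\geq1$ and
$\mathbf z_1,\ldots,\mathbf z_n\in\Z^{2+k}$,
\[
\E\sup_{\phi\in\Phi}\frac1n\sum_{i=1}^n\sigma_i\ell(\phi,\mathbf z_i)
\leq\frac{CT}{\tau}\sqrt{\frac Dn}\,\log\frac e{\tau D}
\leq\frac{2CT}{\tau^{3/2}\sqrt n}.
\]
\end{prop}

To illustrate, consider ReLU networks
$g(z)=W_L\,\mathrm{relu}(\cdots\mathrm{relu}(W_1z))\in\R^d$ whose weight matrices
have Frobenius norms at most $b_1,\ldots,b_L$. The next lemma is a routine
consequence of \citep{maurer2016,golowich2018}.

\begin{lem}\label{lem:network}
Suppose $\|z\|_2\leq b_0$ on $\Z$. Let $\Phi$ consist of the functions
$g/\|g\|_2$, for those networks $g$ as above which satisfy $\|g(z)\|_2\geq r>0$
on $\Z$. Then $(\mathrm B_T)$ holds with $T=C\sqrt{dL}\,b_0b_1\cdots b_L/r$.
\end{lem}

For these networks the generalisation error is at most
$C\sqrt{dL}\,b_0\cdots b_L/(r\tau^{3/2}\sqrt n)$. Neither the hidden widths nor
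$k$ appear, even through a logarithm.

\section{Discussion}\label{sec:discussion}

\paragraph{The combined result.}
Let $\mathcal G(T,n,k,\tau)$ be the supremum of the generalisation error over all
$\Z$, $d$, $\data$, $M$ and all $\Phi$ satisfying (B$_T$). By symmetrisation, the
generalisation error is at most twice the expected Rademacher complexity. It is
also at most $4/\tau$. Propositions \ref{prop:lower} and \ref{prop:upper}
therefore give the following.

\begin{thm}\label{thm:main}
For all $n,k\geq1$, $\tau\in(0,1]$ and $T\geq1$,
\[
\frac c\tau\left(1\wedge T\sqrt{\frac Dn}\right)\leq\mathcal G(T,n,k,\tau)\leq
\frac C\tau\left(1\wedge T\sqrt{\frac Dn}\,\log\frac e{\tau D}\right).
\]
Consequently $\sup_k\mathcal G(T,n,k,\tau)$ lies between two numerical multiples
of
\[
\frac1\tau\wedge\frac{T}{\tau^{3/2}\sqrt n},
\]
and so does $\mathcal G(T,n,k,\tau)$ for every $k\geq e^{1/\tau}$.
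\end{thm}

\paragraph{Similarity search.}
Let $\mathrm{CE}(\phi)$ be the integrated cross-entropy between $M$ and the
softmax search kernel of \citet{whiteley2026}, that is,
\[
\mathrm{CE}(\phi)=\E\left[-\frac{\langle\phi(Z^a),\phi(Z^+)\rangle}{\tau}
+\log\int e^{\langle\phi(Z^a),\phi(z)\rangle/\tau}\data(\mathrm dz)\right].
\]
His proposition 1 implies $|\mathrm{CE}(\phi)-R(\phi)|\leq e^{4/\tau}/k$ for every
$\phi$, $\data$ and $M$. For all sufficiently large $k$, theorem \ref{thm:main}
therefore also gives the exact worst-case order of
$\E\sup_\phi[\mathrm{CE}(\phi)-\widehat R_n(\phi)]$.

\paragraph{What remains open.}
When $\log k$ is much smaller than $1/\tau$, the two sides of theorem
\ref{thm:main} differ by the factor $\log(e/(\tau D))$. The lower bounds are worst
cases under (B$_T$) and use a large embedding dimension, so a particular
architecture may behave better. Finally, (B$_T$) involves a supremum over inputs,
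whereas Whiteley's bound involves only averages of their norms. We do not know
the best size-independent bound in terms of such averages.

\appendix

\section{Proofs and supporting results for section \ref{sec:lower}}

\begin{lem}\label{lem:signs}
Let $1\leq P\leq n$, and let $\Z_{u,s}$, for $u\in[P]$ and $s\in\{\pm1\}$, be
disjoint sets, each of $\data$-measure $1/(4P)$. Let
$\Phi=\{\phi_\omega:\omega\in\{\pm1\}^P\}$ and put
$r_\omega(u,s)=\E[\ell(\phi_\omega,\mathbf Z)\mid Z^a\in\Z_{u,s}]$. If
$r_\omega(u,\omega_u)-r_\omega(u,-\omega_u)\geq\gamma>0$ for all $\omega$ and
$u$, then the generalisation error of $\Phi$ is at least $\gamma\sqrt{P/(40n)}$.
\end{lem}

\begin{proof}
Let $N_{u,s}$ count the anchors in $\Z_{u,s}$, and set $N_u=N_{u,1}+N_{u,-1}$ and
$X_u=N_{u,1}-N_{u,-1}$. Let $N_0$ count the anchors in the rest of $\Z$, and let
$r_\omega(0)$ be the conditional expected loss there. Choose
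$\widehat\omega_u=-\mathrm{sign}(X_u)$, breaking ties with fair coins. Given
$(N_u)_{u\geq0}$, the vector $\widehat\omega$ is uniform, so it is independent of
these counts. Conditioning on the coins and on which set contains each anchor,
\begin{align*}
n\,\E\widehat R_n(\phi_{\widehat\omega})
&=\E\Big[N_0r_{\widehat\omega}(0)+\sum_uN_u
\frac{r_{\widehat\omega}(u,1)+r_{\widehat\omega}(u,-1)}2\Big]\\
&\quad-\E\sum_u|X_u|\,
\frac{r_{\widehat\omega}(u,\widehat\omega_u)-r_{\widehat\omega}(u,-\widehat\omega_u)}2 .
\end{align*}
By the independence just noted, the first term is $n\,\E R(\phi_{\widehat\omega})$.
The generalisation error is thus at least $\gamma P\,\E|X_1|/(2n)$. With
$v=\E X_1^2=n/(2P)\geq1/2$ we have $\E X_1^4\leq v+3v^2\leq5v^2$. H\"older's
inequality gives $\E|X_1|\geq\sqrt{v/5}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:lower}]
By lemma \ref{lem:signs} it suffices to give an example satisfying (B$_T$) with
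$\gamma\geq c/\tau$ and $c(T^2D\wedge n)\leq P\leq n$. Suppose first that
$D\geq100$. Set
\[
m=\lfloor D/100\rfloor\wedge n,\qquad
G=\lfloor T^2\rfloor\wedge\lfloor n/m\rfloor,\qquad P=Gm,
\]
so that $P$ lies in the required range. Let $J$ be a large integer.

\emph{Construction.} The set $\Z$ consists of queries $x_{b,i,s,l}$, indexed by
$[G]\times[m]\times\{\pm1\}\times[J]$, and hubs $y_{i,S}$, indexed by
$[m]\times\{\pm1\}^m$. The measure $\data$ spreads mass $1/2$ uniformly over the
queries and $1/2$ uniformly over the hubs. From a query, $M$ resamples the label
$l$ uniformly. From a hub, it draws a uniform hub. For $u=(b,i)$ let
$\Z_{u,s}=\{x_{b,i,s,l}:l\in[J]\}$.

Take jointly orthonormal vectors $e_{i,s}$, $v_S$, $w_l$. For
$\omega=(S_1,\ldots,S_G)\in(\{\pm1\}^m)^G$ define the unit vectors
\[
\phi_\omega(x_{b,i,s,l})=\frac{e_{i,s}+v_{S_b}+\sqrt{14}\,w_l}4,\qquad
\phi_\omega(y_{i,S})=\frac{e_{i,S(i)}+v_S}{\sqrt2}.
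\]
All similarities are non-negative. With $\eta=1/(4\sqrt2)$,
\begin{equation}\label{eq:hub}
\langle\phi_\omega(x_{b,i,s,l}),\phi_\omega(y_{i',S})\rangle
=\eta\,\one[i'=i,\ S(i)=s]+\eta\,\one[S=S_b].
\end{equation}
Two queries with different labels have similarity at most $1/8\leq\eta$.

\emph{Complexity.} The only parts of the similarities which depend on $\omega$
are $\eta\one[S=S_b]$, for a query and a hub, and $\one[S_b=S_{b'}]/16$, for two
queries. The vector $(\one[S=S_b])_{b,S}$ has norm $\sqrt G$. By Cauchy--Schwarz,
pairs of the first type contribute at most $\eta\sqrt{GN}$ to the expected
supremum over $N$ pairs. Next, $\one[S_b=S_{b'}]=\E[\xi(S_b)\xi(S_{b'})]$ for
independent uniform signs $\xi(S)$, so this matrix lies in the convex hull of the
$2^G$ matrices $\zeta\zeta^\top$, $\zeta\in\{\pm1\}^G$. By Massart's finite class
bound, pairs of the second type contribute at most $\sqrt{2GN\log2}/16$. The total
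is at most $\sqrt{GN}\leq T\sqrt N$.

\emph{Margin.} Let the anchor be $x_{b,i,s,l}$. Another member of its tuple
carries the label $l$ with probability at most $(k+1)/J$. Computing similarities
as though this never happens therefore changes $r_\omega$ by an amount which tends
to zero, uniformly, as $J\to\infty$. With this convention let
$t_0,t_1,\ldots,t_k$ be the similarities of the anchor to the positive and
negative samples. Then $t_0=1/8$, so the loss equals a fixed constant plus
\[
\Lambda=\log\Big(\frac1{k+1}\sum_{j=0}^ke^{t_j/\tau}\Big)\geq0 .
\]
If $s\neq S_b(i)$, the two indicators in \eqref{eq:hub} cannot both equal one, and
$\Lambda\leq\eta/\tau$.

If $s=S_b(i)$, the hub $y_{i,S_b}$ has similarity $2\eta$ to the anchor and mass
$\rho=1/(2m2^m)\geq4^{-m}$. Our choice of $m$ ensures $k\rho\geq32$ and
$(m+1)\log4\leq\eta/(4\tau)$. By Chebyshev's inequality, with probability at least
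$7/8$ this hub occurs at least $k\rho/2$ times among the negative samples. On that
event $\Lambda\geq2\eta/\tau+\log(\rho/4)\geq7\eta/(4\tau)$. Hence
$\E\Lambda\geq49\eta/(32\tau)$. For large $J$ we may therefore take
$\gamma=\eta/(2\tau)$.

\emph{The case $D<100$.} Take $P=\lfloor T^2\rfloor\wedge n$ and orthonormal
vectors $e_1,e_2$. Let $\data$ put mass $1/(4P)$ on each of the points $x_{u,s}$
and mass $1/2$ on one further point, and embed all of these at $e_1$. Let $M$ send
$x_{u,s}$ to a new point $x'_{u,s}$ and fix every other point. Set
$\phi_\omega(x'_{u,s})=e_2$ if $s=\omega_u$, and $e_1$ otherwise. There are $2^P$
similarity functions, with values in $[0,1]$, so Massart's bound gives (B$_T$). By
Jensen's inequality the margin is
$\log\frac{1+ke^{1/\tau}}{1+k}\geq\frac1{2\tau}$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:minimax}]
Let $K=\lfloor k/4\rfloor\geq9$ and $\delta=1\wedge\sqrt{\log K/(12n)}$. The set
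$\Z$ consists of queries $x_1,\ldots,x_J$ and points $y_0,y_1,\ldots,y_K$. The
kernel $M$ sends a query to a uniform query and fixes each $y_i$. With jointly
orthonormal $v_i,w_l$, define for $a\in[K]$
\[
\phi_a(x_l)=\frac{v_a+\sqrt3\,w_l}2,\qquad\phi_a(y_i)=v_i .
\]
Only the similarities $\langle\phi_a(x_l),\phi_a(y_i)\rangle=\one[i=a]/2$ depend on
$a$, so (B$_1$) holds by Cauchy--Schwarz.

Let $\pi_0$ spread mass $1/2$ uniformly over the queries, give mass $1/k$ to each
of $y_1,\ldots,y_K$, and give the rest, at least $1/4$, to $y_0$. For $a\in[K]$,
obtain $\pi_a$ by moving mass $\delta/k$ from $y_a$ to $y_0$, and write $R_a$ for
the risk under $\pi_a$. We claim that for large $J$ and $b\neq a$,
\begin{equation}\label{eq:separation}
R_a(\phi_b)-R_a(\phi_a)=R_b(\phi_a)-R_a(\phi_a)\geq\frac{\delta}{96\tau}.
\end{equation}
The equality holds by symmetry. For the inequality, use the embedding $\phi_a$
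and couple each draw from $\pi_a$ with a draw from $\pi_b$. With probability
$\delta/k$ the draw \emph{switches} from $y_b$ to $y_a$, and otherwise the two
agree. Use the same positive sample when the anchors agree.

If the anchor is a query, switches can only increase the loss. With probability
$\delta(1-1/k)^{k-1}\geq\delta/e$, exactly one negative sample switches and no
other equals $y_a$. For large $J$ this probability remains at least $\delta/3$ if
we also require that the anchor is not repeated in its tuple. On this event all
similarities to the anchor are at most $1/4$ before the switch, and one equals
$1/2$ afterwards. The loss rises by at least
$1/(4\tau)-\log(k+1)\geq1/(8\tau)$. Query anchors thus contribute at least
$\delta/(48\tau)$.

For other anchors the loss changes only if the anchor switches, or if it lies in
$\{y_a,y_b\}$ and a negative sample switches. This has probability at most
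$3\delta/k$. The positive similarity is then $1$, so the change is at most
$\log(k+1)\leq1/(8\tau)$ in size. Since $k\geq36$, \eqref{eq:separation} follows.

Bounding relative entropy by $\chi^2$-divergence gives
$\KL(\pi_a\|\pi_0)\leq\delta^2/k+4\delta^2/k^2\leq2\delta^2/k$. As $M$ does not
depend on $a$, the relative entropy between the corresponding laws of the training
data is at most $2n(k+1)\delta^2/k\leq3n\delta^2\leq(\log K)/4$. By Fano's
inequality there is an $a$ for which
$\P(\widehat\phi\neq\phi_a)\geq3/4-\log2/\log9\geq2/5$ under $\pi_a$. Combining
this with \eqref{eq:separation} completes the proof.
\end{proof}

\section{Proofs and supporting results for section \ref{sec:upper}}

\subsection{Standard estimates}

\begin{lem}\label{lem:basic}
Let $F$ be a non-empty class of functions on a finite set, with
$T_F\coloneqq\T(F)<\infty$.
\begin{enumerate}[label=(\roman*)]
\item $F$ has oscillation at most $2T_F$, and $\fat(F,\gamma)\leq T_F^2/\gamma^2$.
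\item For signed measures $u_1,\ldots,u_n$,
$\ \E\sup_{f\in F}\sum_i\sigma_iu_i(f)\leq2T_F\big(\sum_i\|u_i\|_1^2\big)^{1/2}$.
\item If $U_1,\ldots,U_K\subset\R^n$ lie in the centred Euclidean ball of radius
$\rho$, then $\Rad(\bigcup_jU_j)\leq\max_j\Rad(U_j)+C\rho\sqrt{\log K}$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), apply the definition of $\T$ to a single point and to a shattered set.

For (ii), the left side is convex and even in each $u_i$. It therefore suffices to
treat $u_i=a_i\delta_{x_i}$ with $a_i\geq0$, and the left side is then
non-decreasing in each $a_i$. By homogeneity and continuity we may assume each
$a_i^2$ is an integer. Repeating $x_i$ exactly $a_i^2$ times gives
$\E\sup_f\sum_i\xi_if(x_i)\leq T_F(\sum_ia_i^2)^{1/2}$, where $\xi_i$ is a sum of
$a_i^2$ independent signs. Since $\xi_i$ is symmetric and $\E|\xi_i|\geq a_i/2$,
Jensen's inequality gives (ii).

For (iii), the function $\sigma\mapsto\sup_{u\in U_j}\langle\sigma,u\rangle$ is
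convex and $\rho$-Lipschitz. It exceeds its mean by $t$ with probability at most
$e^{-t^2/(8\rho^2)}$ \citep[Thm.~6.10]{boucheron2013}. For $K\geq2$, take a union
bound and integrate.
\end{proof}

\subsection{Proof of proposition \ref{prop:fat}}

\begin{proof}
Write $T_F=\T(F)$. Suppose $H$ $\gamma$-shatters $m\geq1$ indices, which we label
$1,\ldots,m$. The oscillation of $H$ is at most that of $F$, so $\gamma\leq T_F$.
Let $\omega$ be uniform on $\{\pm1\}^m$ and let $f=f_\omega\in F$ realise this sign
pattern. Given $\omega$, generate i.i.d.\ observations
\[
O_t=(i_t,\omega_{i_t},j_t),\qquad i_t\text{ uniform on }[m],\qquad
j_t\sim p_{i_t}(f).
\]
For fixed $t$, let $\omega'$ be a conditionally independent copy of $\omega$ given
$O_{1:t}$, and put $f'=f_{\omega'}$. The pair $(\omega,\omega')$ is exchangeable.

\emph{Step 1: a sampling estimate.} For $t\geq1$ and any $w:\{\pm1\}\to\{0,1\}$,
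\begin{equation}\label{eq:sampling}
\frac1m\sum_{i=1}^m\E\big[w(\omega_i)\langle p_i(f),f_i-f'_i\rangle\big]
\leq\frac{4T_F}{\sqrt t}.
\end{equation}
Indeed, for $g\in F$ put
\[
\mu(g)=\frac1m\sum_{i=1}^mw(\omega_i)\langle p_i(f),g_i\rangle,\qquad
\mu_t(g)=\frac1t\sum_{u=1}^tw(\omega_{i_u})g(i_u,j_u).
\]
The functional $\mu_t$ is determined by $O_{1:t}$, so $\E\mu_t(f)=\E\mu_t(f')$. The
left side of \eqref{eq:sampling} is therefore at most
$\E\sup_g(\mu-\mu_t)(g)+\E\sup_g(\mu_t-\mu)(g)$. Given $\omega$, $\mu_t(g)$ is an
i.i.d.\ average with mean $\mu(g)$. Symmetrisation bounds each of the two terms by
$2T_F/\sqrt t$.

\emph{Step 2: the observations carry little information.} Consider predicting
$O_{t+1}$ by a uniform index $i$, a uniform sign and a draw from $p_i(f')$. The
variational characterisation of mutual information and convexity of relative
entropy give
\[
I(\omega;O_{t+1}\mid O_{1:t})\leq\log2+\frac1m\sum_i\E\KL\big(p_i(f)\|p_i(f')\big).
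\]
Now $\KL(p_i(f)\|p_i(f'))=\langle p_i(f),f_i-f_i'\rangle-h_i(f)+h_i(f')$, and the
last two terms cancel in expectation. By \eqref{eq:sampling} with $w\equiv1$, the
average is at most $4T_F/\sqrt t$ for $t\geq1$. For $t=0$ it is at most $2T_F$, by
lemma \ref{lem:basic}(i). Alternatively we may predict $j_{t+1}$ uniformly. The
chain rule yields
\begin{equation}\label{eq:info}
I(\omega;O_{1:N})\leq N\log2+\min\big\{10T_F\sqrt N,\ N\kappa\big\}.
\end{equation}

\emph{Step 3: the observations reveal much of $\omega$.} Take
$t=N=\lceil(16T_F/\gamma)^2\rceil$ and $w(s)=\one[s=1]$. By convexity,
$h_i(f)-h_i(f')\leq\langle p_i(f),f_i-f_i'\rangle$. By exchangeability and
shattering,
\begin{align*}
\E\big[w(\omega_i)(h_i(f)-h_i(f'))\big]
&=\tfrac12\E\big[(w(\omega_i)-w(\omega_i'))(h_i(f)-h_i(f'))\big]\\
&\geq\gamma\,\P(\omega_i\neq\omega_i').
\end{align*}
So \eqref{eq:sampling} gives $m^{-1}\sum_i\P(\omega_i\neq\omega'_i)\leq1/4$. With
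$\overline\omega_i=\E[\omega_i\mid O_{1:N}]$ we have
$\P(\omega_i\neq\omega_i')=(1-\E\overline\omega_i^2)/2$, hence
$\sum_i\E\overline\omega_i^2\geq m/2$. Independence of the $\omega_i$ and
Pinsker's inequality give
\[
I(\omega;O_{1:N})\geq\sum_iI(\omega_i;O_{1:N})
\geq\frac12\sum_i\E\overline\omega_i^2\geq\frac m4 .
\]
Compare this with \eqref{eq:info} and use $N\leq257T_F^2/\gamma^2$.
\end{proof}

\subsection{Covering lemmas}

The next proof follows the method of \citet{mendelson2003}. We include it because
we need the dependence on the measure of the exceptional set.

\begin{lem}\label{lem:measure}
Let $F$ be a non-empty class of $[-1,1]$-valued functions on a finite set, $\nu$ a
probability measure and $q\geq2$. There is $F_0\subset F$ with
$\log|F_0|\leq Cq\fat(F,c/\log q)$ such that every $f\in F$ has some $g\in F_0$
with $\nu(|f-g|>1/2)\leq e^{-q}$.
\end{lem}

\begin{proof}
Put $\delta=e^{-q}$. Let $F_0$ be a maximal subset whose distinct members satisfy
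$\nu(|f-g|>1/2)>\delta$. It is finite, it has the covering property, and we may
assume $N=|F_0|\geq2$. Draw $m=\lceil16\delta^{-1}\log N\rceil$ points from $\nu$.
By Chernoff's bound, a given pair in $F_0$ differs by more than $1/2$ at fewer
than $\delta m/2$ of them with probability at most $e^{-\delta m/8}\leq N^{-2}$.
Fix a sample for which this happens to no pair.

Let $b=\lceil\log_2(q+3)\rceil+1$, so that $2^{-2^b}\leq\delta/16$, and let
$\eta=1/(4(b+1))$. Consider pairs $(U,t)$, where $U$ is a set of sample points and
$t\in(\eta\mathbb Z)^U$. Say that $V\subset F_0$ \emph{splits} $(U,t)$ if, for
every $U'\subset U$, some $f\in V$ has $f\leq t$ on $U'$ and $f\geq t+\eta$ on
$U\setminus U'$. Let $s(V)$ count the pairs split by $V$, including the empty
pair. We prove by induction that $s(V)\geq|V|^{1/2}$. This is clear if $|V|=1$.

If $|V|\geq2$, let $f,f'$ be independent and uniform on $V$. Some sample point $x$
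has $\P(|f(x)-f'(x)|>1/2)\geq\delta/4$. Hence $f(x)$ lies more than $1/4$ above a
median $\theta$, or more than $1/4$ below it, with probability at least
$\delta/16$. The cases are symmetric, so assume the first. Let $\theta_0$ be the
least point of $\eta\mathbb Z$ which is at least $\theta$, and put
$\theta_u=\theta_0+u\eta$ and $\beta_u=\P(f(x)>\theta_u)$. Then $\beta_0\leq1/2$
and $\beta_b\geq\delta/16$, so $\beta_{u+1}\geq\beta_u^2$ for some $u<b$. The sets
\[
V_-=\{f\in V:f(x)\leq\theta_u\},\qquad V_+=\{f\in V:f(x)>\theta_{u+1}\}
\]
are non-empty and disjoint, and
$|V_-|^{1/2}+|V_+|^{1/2}\geq(\sqrt{1-\beta_u}+\beta_u)|V|^{1/2}\geq|V|^{1/2}$. A
pair split by both sets cannot involve $x$. Adjoining $x$ to it, with threshold
$\theta_u$, gives a pair split by $V$ and by neither $V_-$ nor $V_+$. Thus
$s(V)\geq s(V_-)+s(V_+)$, which completes the induction.

In a split pair, $|U|\leq v\coloneqq\fat(F,\eta/2)$, and each threshold has at most
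$K=2/\eta+1$ possible values. Since $s(F_0)>1$ we have $v\geq1$. Put
$y=(\log N)/v$. If $y>1$, then $m\geq v$ and
\[
N^{1/2}\leq s(F_0)\leq(eKm/v)^v\leq(17eKy/\delta)^v .
\]
So $y/2\leq q+\log(17eKy)$, which implies $y\leq Cq$. Finally,
$\eta/2\geq c/\log q$.
\end{proof}

We call a number \emph{dyadic} if it is an integer power of $2$. In the next lemma
the measure used at each scale may depend on the approximation found so far.

\begin{lem}\label{lem:multi}
Let $F$ be a non-empty class on a finite set, with oscillation at most $A$. Let
$\epsilon\leq A$, with both dyadic, and let $a$ range over the dyadic numbers in
$[2\epsilon,A]$. Fix numbers $q_a\geq2$, and a probability measure $\nu_g$ for
each real function $g$. To each $f\in F$ one can assign a function $g$, functions
$g_a$ and sets $E_a$ such that
\[
\|g-g_a\|_\infty\leq2a,\qquad\nu_{g_a}(E_a)\leq e^{-q_a},\qquad
|f-g|\leq3a\ \text{ on }E_a,
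\]
and $|f-g|\leq\epsilon$ outside $\bigcup_aE_a$. The logarithm of the number of
functions $g$ used is at most $C\sum_aq_a\fat(F,ca/\log q_a)$.
\end{lem}

\begin{proof}
Let $g_A$ be a fixed member of $F$. Given $g_a$, apply lemma \ref{lem:measure},
with $\nu_{g_a}$ and $q_a$, to the class of functions $(f-g_a)/a$ truncated to
$[-1,1]$. Translation and truncation do not increase fat-shattering dimension.
Set $g_{a/2}=g_a+a\psi$, where $\psi$ is the covering function assigned to $f$, and
\[
E_a=\{|f-g_a|\leq a,\ |f-g_{a/2}|>a/2\}.
\]
Then $\nu_{g_a}(E_a)\leq e^{-q_a}$ and $\|g_{a/2}-g_a\|_\infty\leq a$. Take
$g=g_\epsilon$. Summing the increments gives $\|g-g_a\|_\infty\leq2a$, and hence
the bound on $E_a$. Outside $\bigcup_aE_a$, induction from $a=A$ gives
$|f-g|\leq\epsilon$. The numbers of choices at the successive steps multiply.
\end{proof}

We return to the setting of proposition \ref{prop:contraction}, with $A$ dyadic
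and $T_F=\T(F)$. Define the tangent plane to $h$ at $g$ by
\[
\lambda_i(f;g)\coloneqq h_i(g)+\langle p_i(g),f_i-g_i\rangle,
\quad\text{so that}\quad
h_i(f)-\lambda_i(f;g)=\KL\big(p_i(g)\|p_i(f)\big).
\]

\begin{lem}\label{lem:approx}
\begin{enumerate}[label=(\roman*)]
\item For dyadic $\epsilon\in[1,A]$ there is a map $y_\epsilon:F\to\R^n$, taking at
most $\exp(CT_F^2\epsilon^{-2}(\epsilon\wedge\kappa))$ values, with
$\|h(f)-y_\epsilon(f)\|_{(n)}\leq4\epsilon$. The map $y_A$ is constant.
\item For dyadic $\epsilon\leq1$ there is a map $f\mapsto g^\epsilon(f)$, taking at
most $\exp(CT_F^2\epsilon^{-2})$ values, with
$\|h(f)-\lambda(f;g^\epsilon(f))\|_{(n)}\leq10\epsilon^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Apply lemma \ref{lem:multi} to $H$, with the uniform measure on $[n]$ and
$q_a=3\log(a/\epsilon)$. The mean squared error is at most
$\epsilon^2+\sum_a9a^2(\epsilon/a)^3\leq10\epsilon^2$. By proposition
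\ref{prop:fat} and $1\leq a\wedge\kappa\leq(a/\epsilon)(\epsilon\wedge\kappa)$, the
logarithm of the number of values is at most
\[
CT_F^2\sum_a\frac{a\wedge\kappa}{a^2}\,q_a\log^2q_a
\leq CT_F^2\,\frac{\epsilon\wedge\kappa}{\epsilon^2}\sum_a\frac\epsilon a\,q_a\log^2q_a .
\]
The last sum is bounded by a numerical constant.

(ii) Apply lemma \ref{lem:multi} to $F$, with $\nu_g(i,j)=p_i(g)_j/n$ and
$q_a=10a+5\log(a/\epsilon)$. Write $\Delta=f-g$. Using $\log x\leq x-1$,
\[
0\leq h_i(f)-\lambda_i(f;g)
\leq\sum_jp_i(g)_j\big(e^{\Delta(i,j)}-1-\Delta(i,j)\big)
\leq\sum_jp_i(g)_j\,\Delta(i,j)^2e^{|\Delta(i,j)|}.
\]
Since $\|g-g_a\|_\infty\leq2a$, we have $\nu_g\leq e^{4a}\nu_{g_a}$. By Jensen's
inequality,
\[
\|h(f)-\lambda(f;g)\|_{(n)}^2\leq\int\Delta^4e^{2|\Delta|}\,\mathrm d\nu_g
\leq e^2\epsilon^4+\sum_a(3a)^4e^{6a}e^{4a}e^{-q_a}\leq(e^2+81)\epsilon^4 .
\]
Finally $q_a\leq15a/\epsilon$ and $q\log^2q\leq Cq^{3/2}$. By lemma
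\ref{lem:basic}(i), the logarithm of the number of functions $g$ is at most
$CT_F^2\sum_aa^{-2}(a/\epsilon)^{3/2}\leq CT_F^2\epsilon^{-2}$.
\end{proof}

\subsection{Remaining proofs}

\begin{proof}[Proof of proposition \ref{prop:contraction}]
Rounding $A$ up to a dyadic number changes only the constant. Write
$\lambda_\epsilon(f)=\lambda(f;g^\epsilon(f))$. By lemma \ref{lem:approx},
\begin{equation}\label{eq:chain}
h=y_A+\sum_{1\leq\epsilon<A}(y_\epsilon-y_{2\epsilon})+(\lambda_1-y_1)
+\sum_{\epsilon\leq1}(\lambda_{\epsilon/2}-\lambda_\epsilon),
\end{equation}
where the sums are over dyadic $\epsilon$ and convergence is uniform on $F$. We
bound $\Rad$ of the image of $F$ under each term. The constant $y_A$ contributes
zero.

The term $y_\epsilon-y_{2\epsilon}$ has Euclidean norm at most $12\epsilon\sqrt n$
and takes at most $\exp(CT_F^2\epsilon^{-2}(\epsilon\wedge\kappa))$ values. By
lemma \ref{lem:basic}(iii) it contributes at most
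$CT_F\sqrt{n(\epsilon\wedge\kappa)}$.

For $\lambda_1-y_1$, partition $F$ according to the value of $(g^1,y_1)$. There are
at most $\exp(CT_F^2)$ cells. On each cell the $i$th coordinate is a constant plus
the integral of $f$ against a fixed probability measure, and the whole vector has
norm at most $14\sqrt n$. By lemma \ref{lem:basic}(ii) and (iii) the contribution
is at most $CT_F\sqrt n$.

For $\lambda_{\epsilon/2}-\lambda_\epsilon$, partition $F$ according to
$(g^{\epsilon/2},g^\epsilon)$. There are at most $\exp(CT_F^2\epsilon^{-2})$ cells,
and the vector has norm at most $C\epsilon^2\sqrt n$. On each cell its $i$th
coordinate is a constant plus $\langle u_i,f_i\rangle$, where
$u_i=p_i(g^{\epsilon/2})-p_i(g^\epsilon)$. For any $f$ in the cell, Pinsker's
inequality gives
\[
\sum_i\|u_i\|_1^2\leq4\sum_i\Big[\KL\big(p_i(g^{\epsilon/2})\|p_i(f)\big)
+\KL\big(p_i(g^{\epsilon})\|p_i(f)\big)\Big]\leq Cn\epsilon^2 .
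\]
By lemma \ref{lem:basic}(ii) and (iii) the contribution is at most
$CT_F\epsilon\sqrt n+C\epsilon^2\sqrt n\cdot T_F/\epsilon$. These contributions sum
to at most $CT_F\sqrt n$.

Adding the terms of \eqref{eq:chain},
\[
\Rad(H)\leq CT_F\sqrt n\sum_{1\leq\epsilon\leq A}\sqrt{\epsilon\wedge\kappa}
\leq CT_F\sqrt{n(A\wedge\kappa)}\,\log\frac{eA}{A\wedge\kappa}.
\]
The last assertion of the proposition follows from $\sqrt x\log(e/x)\leq2$ on
$(0,1]$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:upper}]
Let $f_\phi(i,0)=\langle\phi(z_i^a),\phi(z_i^+)\rangle/\tau$, and
$f_\phi(i,j)=\langle\phi(z_i^a),\phi(z_{ij}^-)\rangle/\tau$ for $j\geq1$. The class
$F=\{f_\phi:\phi\in\Phi\}$ has $\T(F)\leq T/\tau$ and oscillation at most
$A=2/\tau$, and
\[
\ell(\phi,\mathbf z_i)=h_i(f_\phi)-f_\phi(i,0)-\log k .
\]
The second term contributes at most $T/(\tau\sqrt n)$, and the third nothing. For
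the first, use proposition \ref{prop:contraction} and
$D\leq A\wedge\kappa\leq2D$. The second inequality in the statement is
$\sqrt x\log(e/x)\leq2$ with $x=\tau D$.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:network}]
On $\{\|u\|_2,\|u'\|_2\geq r\}$, cosine similarity is a $(\sqrt2/r)$-Lipschitz
function of $(u,u')$. \citet[Cor.~4]{maurer2016} shows that composing a
vector-valued class with Lipschitz functions gives Rademacher complexity at most
$\sqrt2$ times the Lipschitz constant times the complexity with an independent
sign on every coordinate. On $N$ pairs, the expected supremum in (B$_T$) is
therefore at most
\[
\frac4r\sup_{z_1,\ldots,z_N}\E\sup_g\sum_{t=1}^N\sum_{e=1}^d\sigma_{te}\,g_e(z_t).
\]
Write $g=W_L\psi$ and $Y_e=b_L\sup_\psi\|\sum_t\sigma_{te}\psi(z_t)\|_2$. By
Cauchy--Schwarz and the Kahane--Khintchine inequality, the expectation above is at
most $(\sum_e\E Y_e^2)^{1/2}\leq C\sqrt d\,\E Y_1$. Now $\E Y_1$ is the
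unnormalised Rademacher complexity of real-valued ReLU networks of depth $L$ with
Frobenius norms at most $b_1,\ldots,b_L$. By \citet[Thm.~1]{golowich2018} it is at
most $(\sqrt{2L\log2}+1)\,b_0b_1\cdots b_L\sqrt N$.
\end{proof}

\end{document}
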